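\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Global Minimization of Weakly Convex Supremum Functions\\ and the Complexity of the Max Dispersion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We settle two questions about global optimization over a polytope given by its vertices, in arbitrary dimension. The first concerns the maximum of finitely many weakly convex, strongly concave functions. If $m$ is the number of functions plus the number of vertices, then $m^{O((\log\log m)^2)}$ evaluations of the proximity operator give a global minimizer up to any fixed relative error, and this order cannot be improved. The second concerns the max dispersion (largest empty ball) problem. We give a deterministic approximation scheme with running time $m^{O((\log\log m)^2)}$ and a polynomial-time $O(\log\log m)$-approximation. Under the Gap Exponential Time Hypothesis, we prove that every constant-factor approximation needs time $m^{\Omega((\log\log m)^2)}$, and that no polynomial-time algorithm achieves the factor $(\log\log m)^{c}$, for some $c>0$.
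\end{abstract}

\section{Introduction}
Our subject is the global solution of
\begin{equation}\label{prob}
\min_{x\in K} f(x),\qquad f:=\max_{1\le i\le N}f_i,\qquad K:=\conv\{v_1,\dots,v_M\}\subset\R^d,
\end{equation}
where each $f_i\colon\R^d\to\R$ is weakly convex and strongly concave. The dimension $d$ is unrestricted, and we measure size by $m:=M+N$. The main example is $f_i(x)=-\|x-u_i\|^2$, which gives the \emph{max dispersion problem}
\begin{equation}\label{disp}
r^*:=\max_{x\in K}\min_{1\le i\le N}\|x-u_i\|.
\end{equation}
For $K=\conv\{u_1,\dots,u_N\}$, this is the classical largest empty ball problem of location theory and computational geometry \cite{DW,Tou}.

L\'opez-Rivera, P\'erez-Aros and Vilches \cite{LPV}, extending \cite{BW,PV}, computed the proximity operator of a supremum of weakly convex functions. They used it in a variable smoothing method for max dispersion and distributionally robust optimization; see also \cite{LR}. That method finds approximate critical points. In the experiments of \cite{LPV}, two formulations of the same dispersion problem end at different objective values, and the theory does not say how far either is from the optimum. We ask how many proximal steps, and how much time, a global guarantee costs.

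Problem \eqref{disp} can be solved exactly in time exponential in $d$. Li, Xia and Xu \cite{LXX} recently proved that it is strongly NP-hard even when the $u_i$ are the vertices of a simplex $K$. Approximation algorithms are known when the feasible set is a box \cite{HLTW}, a Euclidean ball \cite{WX}, or an $\ell_p$-ball with $p\ge2$ \cite{WXW}. Their ratios for the squared distance tend to $1/2$ when $\log N$ is small compared with $d$. For a general polytope given by its vertices, we know of no earlier approximation scheme and no earlier hardness result for any constant factor.

We show that the cost is
\[
m^{\Theta((\log\log m)^2)}.
\]
For the number of proximal steps in \eqref{prob}, the lower bound is unconditional. For the running time in \eqref{disp}, it assumes the Gap Exponential Time Hypothesis, and the order of the exponent is then the same for \emph{every} constant approximation factor larger than one. So the largest empty ball problem has an approximation scheme that is only slightly superpolynomial, yet no constant-factor approximation in polynomial time.

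The proofs draw on several earlier ideas. The upper bound uses Maurey's sampling argument \cite{Pis}, whose algorithmic use is familiar from \cite{Bar}. On its own, it gives an error proportional to the diameter of $K$, which can be of order $Nr^*$. We combine it with a binary tree argument of the kind used for approximately convex sets \cite{DHR}. Milman and Szarek \cite{MS} studied convex hulls of few points that are covered by few balls, and also removed the dependence on the diameter. Their mean width estimate (see \cite[Sect.~5]{AMS}) and Sudakov's inequality give a nonconstructive net with a sixth power in place of our square. Our lower bounds spread mass evenly over logarithmically many scales, as do the critical examples for the entropy of convex hulls in \cite{Gao,Lif}. We analyze this with Feller's truncation argument for the St.~Petersburg game \cite{Fel}. The gap amplification is modeled on \cite{DM,Man}; we prove the version we need, which has polynomially many blocks.

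Section~\ref{sec_pre} fixes notation. Section~\ref{sec_alg} presents the algorithm and its global guarantee. In Sect.~\ref{sec_poly}, we build the polytopes behind both lower bounds and show that the number of proximal steps is optimal. Section~\ref{sec_disp} contains the main results, Theorems~\ref{teo_upper} and~\ref{teo_hard}, on the max dispersion problem. Further applications are in Sect.~\ref{sec_app}, and Sect.~\ref{sec_conc} lists what remains open. The gap amplification is proved in the Appendix.

\section{Preliminaries}\label{sec_pre}
We write $[n]=\{1,\dots,n\}$, $\B$ for the closed unit ball, and $\Delta_M$ for the probability simplex. The distance to a set $Q$, the projection onto it, and its indicator function are $d(\cdot,Q)$, $P_Q$, and $\iota_Q$. Logarithms are natural unless indicated. By repeating data, we assume $m\ge16$.

In \eqref{prob}, we fix $0<\sigma\le\rho$ such that every $f_i+\frac\rho2\|\cdot\|^2$ is convex and every $f_i+\frac\sigma2\|\cdot\|^2$ is concave. We put
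\[
\kappa:=\rho/\sigma,\qquad \osc f:=\max_Kf-\min_Kf.
\]
For $0<\mu\le1/\rho$, the problem $\min_{x\in K}f(x)+\frac1{2\mu}\|x-y\|^2$ is convex, and $\prox_{\mu(f+\iota_K)}(y)$ denotes any of its solutions. For $\mu<1/\rho$ the solution is unique, and \cite[Sect.~5]{LPV} expresses it through the proximity operator of one convex combination of the functions $f_i+\iota_K$.

We use Maurey's argument in the following form. Let $\xi$ be a random vector with values in a ball of radius $R$, and let $\bar\xi$ be the average of $q$ independent copies. Then
\begin{equation}\label{maurey}
\E\|x-\bar\xi\|^2\le\|x-\E\xi\|^2+R^2/q\quad\text{for all }x.
\end{equation}

An \emph{$\alpha$-approximation} for \eqref{disp} is a point $x\in K$ with $\min_i\|x-u_i\|\ge r^*/\alpha$. Running times refer to rational data and omit factors polynomial in the encoding length. Linear and convex quadratic programs are solvable in polynomial time \cite{KTK}.

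The following hypothesis \cite{Din,MR} is used only in Theorem~\ref{teo_hard}. We state its randomized form. Bounding the number of occurrences is no loss of generality; see \cite{PY,MR}.

\medskip\noindent\textbf{Gap-ETH.} There are $\zeta,c_0>0$ and $B\in\mathbb N$ with the following property. Consider 3-CNF formulas with $n$ clauses in which each variable occurs in at most $B$ clauses. No bounded-error randomized algorithm distinguishes in time $O(2^{c_0n})$ the satisfiable formulas from the \emph{$\zeta$-unsatisfiable} ones, in which every assignment violates at least $\zeta n$ clauses.

\section{Algorithm multistart proximal step}\label{sec_alg}
Let $w_i$ be the maximizer of the strongly concave function $f_i$ on $K$. Given an integer $\nu\ge1$, define
\begin{equation}\label{param}
\ell:=\lceil\log_2m\rceil,\qquad h:=\lceil\log_2(16\ell^3\nu^2)\rceil,\qquad q:=9h^2\nu^2,\qquad G:=2Nh\nu,
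\end{equation}
and the following finite subsets of $K$:
\begin{equation}\label{XY}
X:=\{v_1,\dots,v_M,w_1,\dots,w_N\},\qquad
Y:=\bigl\{\theta a+(1-\theta)b: a,b\in X,\ \theta\in\{0,\tfrac1G,\dots,1\}\bigr\}.
\end{equation}
The algorithm takes one proximal step from each point of an explicit list.

\begin{algorithm}[H]
\caption{Multistart proximal step}\label{alg}
\begin{algorithmic}
\Require $\epsilon\in\left]0,1/2\right]$ and $\mu\in[1/(2\rho),1/\rho]$.
\State Set $\nu\gets\lceil\sqrt{10\kappa/\epsilon}\,\rceil$ and define $h,q,X,Y$ by \eqref{param} and \eqref{XY}.
\For{$i\in[N]$ and $e_1,\dots,e_q\in Y-X$}
\State $y\gets w_i+\frac hq(e_1+\dots+e_q)$ and $x_y\gets\prox_{\mu(f+\iota_K)}(y)$.
\EndFor
\State Return a point $\hat x$ with the smallest value of $f$ among the points $x_y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_sparse}
Suppose that $K\subset\bigcup_{i}(w_i+r\B)$. Then $\operatorname{diam}K\le2Nr$, and every $x\in K$ is within distance $r/\nu$ of a convex combination of at most $2^h$ of the points $v_j$.
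\end{lemma}
\begin{proof}
A segment covered by $N$ balls of radius $r$ has length at most $2Nr$. For the second claim, put $a_0=v_1$. For $j=1,\dots,\ell$, choose $a_j\in\{v_1,\dots,v_M\}$ farthest from the affine hull of $a_0,\dots,a_{j-1}$, and call this distance $R_j$. Then $R_1\ge\dots\ge R_\ell$, and $K$ lies within distance $R_\ell$ of the affine hull $F$ of $a_0,\dots,a_{\ell-1}$. If $R_\ell>0$, the simplex $\conv\{a_0,\dots,a_\ell\}$ has $\ell$-dimensional volume at least $R_\ell^\ell/\ell!$, and at most $N(2r)^\ell$ by the covering assumption. Since $N\le2^\ell$, we obtain $R_\ell\le4\ell r$.

The polytope $\{\lambda\in\Delta_M:P_F(\sum_j\lambda_jv_j)=P_Fx\}$ is cut out of $\R_+^M$ by at most $\ell$ affine equations, so its extreme points have at most $\ell$ nonzero entries. Hence $x=\E\xi$, where each value of $\xi$ is a convex combination of at most $\ell$ points $v_j$ and satisfies $P_F\xi=P_Fx$. In particular, $\|\xi-P_Fx\|=d(\xi,F)\le4\ell r$. By \eqref{maurey}, some average of $16\ell^2\nu^2$ values of $\xi$ is within $r/\nu$ of $x$. It involves at most $16\ell^3\nu^2\le2^h$ points $v_j$.
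\end{proof}

\begin{theorem}\label{teo_alg}
The output of Algorithm~\ref{alg} satisfies
\[
f(\hat x)-\min_Kf\le\epsilon\,\osc f.
\]
The number of proximal steps is $(m\kappa/\epsilon)^{O\left(\frac\kappa\epsilon\log^2(\frac\kappa\epsilon\log m)\right)}$. For fixed $\kappa$ and $\epsilon$, it is $m^{O((\log\log m)^2)}$.
\end{theorem}
\begin{proof}
There are at most $N(m^3(G+1))^q$ steps, which gives the count. Put $r^2:=2\osc f/\sigma$. If $x\in K$ and $f_i(x)=f(x)$, strong concavity gives
\[
\tfrac\sigma2\|x-w_i\|^2\le f_i(w_i)-f_i(x)\le\osc f.
\]
Thus $K\subset\bigcup_i(w_i+r\B)$.

Let $x^*$ solve \eqref{prob}, and let $x'$ be the convex combination given by Lemma~\ref{lem_sparse}, so that $\|x^*-x'\|\le r/\nu$. By splitting terms, we may assume that it has exactly $2^h$ terms, all with positive weight. Place them at the leaves of a complete binary tree of height $h$ with root $o$. For a node $a$, let $\lambda_a$ be the total weight of the leaves below it, and let $x_a\in K$ be their barycenter. Then $x_o=x'$. An internal node $a$ with children $a0,a1$ satisfies
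\[
x_a=\theta_ax_{a0}+(1-\theta_a)x_{a1},\qquad\theta_a:=\lambda_{a0}/\lambda_a.
\]
Put $c_a=x_a$ at each leaf. At each internal node, choose $c_a\in\{w_1,\dots,w_N\}$ with $\|x_a-c_a\|\le r$. Rounding $\theta_a$ to a multiple of $1/G$ gives $y_a\in Y$ with
\begin{equation}\label{round}
\|y_a-\theta_ac_{a0}-(1-\theta_a)c_{a1}\|\le\frac{2Nr}{G}=\frac r{h\nu}.
\end{equation}
Both $c_a$ and $\theta_ac_{a0}+(1-\theta_a)c_{a1}$ are within $r$ of $x_a$. So $e_a:=y_a-c_a\in Y-X$ has norm at most $3r$.

Summing over the internal nodes, we have $\sum_a\lambda_a=h$ and, by telescoping,
\[
\sum_a\lambda_a\bigl(\theta_ac_{a0}+(1-\theta_a)c_{a1}-c_a\bigr)=x'-c_o.
\]
Let $\xi$ equal $c_o+he_a$ with probability $\lambda_a/h$. Then $\|\xi-c_o\|\le3hr$, and \eqref{round} gives $\|x^*-\E\xi\|\le2r/\nu$. Every average of $q$ values of $\xi$ is one of the starting points $y$ of the algorithm. By \eqref{maurey}, one of them satisfies
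\[
\|x^*-y\|^2\le\frac{4r^2}{\nu^2}+\frac{9h^2r^2}q=\frac{5r^2}{\nu^2}.
\]
For this $y$, the definition of the proximal step yields
\[
f(x_y)\le f(x^*)+\frac1{2\mu}\|x^*-y\|^2\le f(x^*)+\frac{10\kappa}{\nu^2}\osc f\le f(x^*)+\epsilon\osc f.\qedhere
\]
\end{proof}

\section{Polytopes with small coverings}\label{sec_poly}
The factor $(\log\log m)^2$ above is the squared height of the tree. To show that it is needed, we construct polytopes that nearly contain a prescribed body in $\R^D$, although they have only $\exp(O(D/\log^2D))$ vertices and are nearly covered by that many translates of the body. On $\R^D$ we always use the scaled inner product $\langle x,y\rangle=D^{-1}\sum_jx_jy_j$ and its norm. This does not affect relative errors or approximation factors.

\subsection{Sparse weights}
Let $p$ be a prime and $k:=p^2$. Put $L:=\sum_{1\le j\le\sqrt p}1/j$, so that $\frac12\log p\le L\le1+\frac12\log p$. Define $\psi$ on $\mathbb F_p=\{0,\dots,p-1\}$ by $\psi(j)=p/(Lj)$ for $1\le j\le\sqrt p$, and $\psi(j)=0$ otherwise. Identify $[k]$ with $\mathbb F_p^2$, endowed with the uniform probability, and set
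\[
\psi_\omega(a,b):=\psi(a+\omega b)\quad\text{for }\omega\in\mathbb F_p.
\]
These $p$ random variables on $[k]$ are pairwise independent, and
\begin{equation}\label{psi}
\E\psi_\omega=1,\qquad\E\psi_\omega^2\le\frac{2p}{L^2},\qquad\Prob(\psi_\omega\ne0)\le\frac1{\sqrt p},\qquad\Prob(\psi_\omega>s)\le\frac1{Ls}\quad(s>0).
\end{equation}
The tail bound survives convex combinations.

\begin{lemma}\label{lem_weights}
Every convex combination $y=\sum_\omega\lambda_\omega\psi_\omega$ satisfies, for all $s\ge2$,
\[
\E\bigl(\min\{y,s\}-1\bigr)_+^2\le\frac{2s}L\qquad\text{and}\qquad\Prob(y>s)\le\frac8{Ls}.
\]
\end{lemma}
\begin{proof}
Let $g_\omega:=\min\{\lambda_\omega\psi_\omega,s\}$ and $g:=\sum_\omega g_\omega$. By \eqref{psi},
\[
\E g_\omega^2=\int_0^s2u\,\Prob(\lambda_\omega\psi_\omega>u)\,du\le\frac{2s\lambda_\omega}L.
\]
Pairwise independence gives $\Var g\le2s/L$. Since $\min\{y,s\}\le g$ and $\E g\le1$, the first inequality follows. It implies $(s-1)^2\Prob(y>s)\le2s/L$, and hence the second.
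\end{proof}

\subsection{The construction}
A \emph{slab system} with parameters $(t,k,D)$ consists of the following data for each $i\in[t]$:
\begin{itemize}
\item a partition of $[D]$ into sets $I_{i,v}$, $v\in[k]$, each of size $D/k$;
\item sets $W_{i,v}\subset\{-1,0,1\}^{I_{i,v}}$, $v\in[k]$, each containing $0$.
\end{itemize}
We put $W_i:=\prod_vW_{i,v}\subset\R^D$ and call $Z:=\conv W_1+\dots+\conv W_t$ the \emph{body} of the system.

\begin{proposition}\label{prop_cover}
Let $p$ be a sufficiently large prime, and consider a slab system with $k=p^2$ and $D\ge k^2$. Let $\Lambda\in[2,L]$ be rational and put $\gamma:=t/(\Lambda L)$. In time $\exp(O(\gamma D))$ one can list finite sets $S,P\subset\mathbb Q^D$ such that, with $K:=\conv S$:
\begin{itemize}
\item[(a)] $|S|+|P|\le\exp(20\gamma D)$, and each point of $S\cup P$ has at most $17\gamma D$ nonzero coordinates;
\item[(b)] $Z\subset K+(2t/L)\,\B$;
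\item[(c)] $K\subset P+Z+5t\sqrt{\Lambda/L}\,\B$.
\end{itemize}
\end{proposition}
\begin{proof}
For $y\in\R^k$ and $z\in\R^D$, let $y\circ_iz$ be obtained by multiplying the coordinates of $z$ in $I_{i,v}$ by $y_v$, for each $v$. Since these sets have equal size,
\begin{equation}\label{mult}
\|y\circ_iz\|^2\le\E y^2\quad\text{for all }z\in[-1,1]^D.
\end{equation}
Define
\[
S:=\Bigl\{\sum_{i=1}^t\psi_\omega\circ_iz_i:\ \omega\in\mathbb F_p,\ z_i\in W_i\Bigr\}.
\]
Call $(n_v)\in\{0,\dots,p\}^k$ a \emph{profile} if $\sum_v\log(2n_v+1)\le17k/(\Lambda L)$. Let $P$ consist of the sums $b_1+\dots+b_t$, with $b_i\in\Lambda\mathbb Z^D$, for which there is a profile such that the coordinates of $b_i$ in $I_{i,v}$ have absolute value at most $\Lambda n_v$, for all $i$ and $v$.

(a) We have $\gamma\ge t/L^2$. For large $p$, this gives $t/\sqrt p\le\gamma$ and $(p+1)^k\le e^{\gamma D}$. By \eqref{psi}, a point of $S$ is determined by $\omega$ and at most $tD/\sqrt p\le\gamma D$ entries of the $z_i$. So it has at most $\gamma D$ nonzero coordinates, and $|S|\le p\,3^{\gamma D}$. Each profile contributes at most
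\[
\prod_v(2n_v+1)^{tD/k}\le e^{17\gamma D}
\]
points to $P$, so $|P|\le e^{18\gamma D}$. A profile has at most $17k/(\Lambda L)$ nonzero entries, which gives the bound on the supports. These counts also bound the time needed to list $S$ and $P$.

(b) Let $z=\sum_iz_i$ with $z_i\in\conv W_i$, and let $y=\frac1p\sum_\omega\psi_\omega$. Then $\sum_iy\circ_iz_i\in K$. By \eqref{psi} and pairwise independence, $\E(y-1)^2\le2/L^2$. Now apply \eqref{mult} to $y-1$.

(c) Let $x\in K$. Since $\conv W_i=\prod_v\conv W_{i,v}$, we can collect terms on each set $I_{i,v}$ and write
\[
x=\sum_iy\circ_iz_i,\qquad y\in\conv\{\psi_\omega:\omega\in\mathbb F_p\},\quad z_i\in\conv W_i.
\]
Let $J:=\{v:y_v>\Lambda\}$, and split $y=y'+y''+y'''$, where
\[
y'=\min\{y,1\}\mathbf 1_{J^c},\qquad y''=(y-1)_+\mathbf 1_{J^c},\qquad y'''=y\mathbf 1_J.
\]
Since $0\le y'\le1$ and $0\in W_{i,v}$, we have $\sum_iy'\circ_iz_i\in Z$. By Lemma~\ref{lem_weights} and \eqref{mult}, $\|y''\circ_iz_i\|\le\sqrt{2\Lambda/L}$.

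Round each coordinate of $y'''\circ_iz_i$ toward zero to a multiple of $\Lambda$, and call the result $b_i$. The error has norm at most $\Lambda\sqrt{|J|/k}\le\sqrt{8\Lambda/L}$. Put $n_v=\lfloor y_v/\Lambda\rfloor\le p$ for $v\in J$, and $n_v=0$ otherwise. By Lemma~\ref{lem_weights},
\[
\sum_v\log(2n_v+1)\le\sum_{v\in J}\log\frac{3y_v}\Lambda
=|J|\log3+k\int_\Lambda^\infty\Prob(y>s)\frac{ds}s
\le\frac{8(1+\log3)k}{\Lambda L}\le\frac{17k}{\Lambda L}.
\]
Hence $(n_v)$ is a profile and $\sum_ib_i\in P$. Since $\sqrt2+\sqrt8<5$, this proves (c).
\end{proof}

\subsection{Optimality of the number of proximal steps}
Consider randomized algorithms that know $K$, $N$, $\rho$, and $\sigma$, and access the functions through calls of three kinds:
\begin{itemize}
\item the values and gradients of all the $f_i$ at a chosen point;
\item the maximizer $w_i$, for a chosen $i$;
\item the point $\prox_{\mu(g+\iota_K)}(y)$, for chosen $y$ and $\mu<1/\rho$, where $g$ is $f$ or a chosen convex combination of the $f_i$.
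\end{itemize}
All other computation is free. Algorithm~\ref{alg} with $\mu=1/(2\rho)$ is of this type.

\begin{theorem}\label{teo_oracle}
Let $\rho=3$, $\sigma=1$, and $\epsilon=1/200$. There is $c>0$ such that the following holds for infinitely many $m$. An algorithm that, on every instance of \eqref{prob} of size $m$, returns with probability at least $1/2$ a point $\hat x\in K$ with $f(\hat x)-\min_Kf\le\epsilon\osc f$ needs at least $m^{c(\log\log m)^2}$ calls in the worst case.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop_cover} with $p$ large, $t=1$, $D=k^2$, $W_1=\{-1,0,1\}^D$, and $\Lambda=10^{-8}L$. Then $Z=[-1,1]^D\subset\B$. Write $P=\{u_1,\dots,u_N\}$ and $m=|S|+|P|$. Since $L\ge\frac18\log D$, part (a) gives
\begin{equation}\label{Dm}
\log m\,(\log\log m)^2=O(D).
\end{equation}
By greedy packing and Hoeffding's inequality, there is a set $\mathcal C\subset\{-1,1\}^D$ of at least $e^{D/8}$ points with pairwise Hamming distances at least $D/4$. Their distances in our norm are at least $1$, so the balls $B_z:=z+\frac13\B$, $z\in\mathcal C$, are disjoint. For $z\in\mathcal C$, define
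\[
f_i^z(x):=-\|x-u_i\|^2-\bigl(\tfrac19-\|x-z\|^2\bigr)_+^2,\qquad f^z:=\max_if_i^z.
\]
The subtracted term vanishes outside $B_z$, is at most $1/81$, and has an $\frac89$-Lipschitz gradient. So these functions satisfy our assumptions with $\rho=3$ and $\sigma=1$.

By (c), $d(x,P)\le1.0005$ on $K$. Thus $f^z\ge-1.0011$ on $K\setminus B_z$, and $\osc f^z\le2$. By (a), $d(z,P)^2\ge1-17\gamma$, and by (b), $d(z,K)\le2/L$. Hence $\min_Kf^z\le-1-\frac1{81}+o(1)\le-1.012$ for large $p$. A correct output for $f^z$ must therefore lie in $B_z$.

Fix the random bits of an algorithm that makes at most $T$ calls, and run it on the functions $-\|\cdot-u_i\|^2$. Attach a point to each call: the query point for the first kind, and the answer for the other two. If this point is outside the closed ball $B_z$, the call has the same answer for $(f_i^z)$. For the last two kinds, this is because the point remains a local solution of a strongly concave maximization or a strongly convex minimization problem. The attached points and the output meet at most $T+1$ of the balls. For every other $z$, the run on $(f_i^z)$ is identical and its output is wrong. Averaging over $z$ and the random bits gives $T+1\ge e^{D/8}/2$, and \eqref{Dm} finishes the proof.
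\end{proof}

\section{Complexity of the max dispersion problem}\label{sec_disp}
\subsection{Upper bounds}
\begin{theorem}\label{teo_upper}
Problem \eqref{disp} admits deterministic algorithms that compute
\begin{itemize}
\item[(i)] a $(1+\epsilon)$-approximation in time $m^{O((\log\log m)^2)}$, for every fixed $\epsilon>0$;
\item[(ii)] an $O(\log\log m)$-approximation in polynomial time.
\end{itemize}
\end{theorem}
\begin{proof}
Take $f_i=-\|\cdot-u_i\|^2$. Then $\rho=\sigma=2$, $w_i=P_K(u_i)$, and $\osc f\le(r^*)^2=-\min_Kf$.

(i) For $\mu=1/2$, the proximal step from $y$ is the linear program
\[
\min_{x\in K}\max_{1\le i\le N}\ 2\langle x,u_i-y\rangle-\|u_i\|^2.
\]
We may assume $\epsilon\le1/2$. Theorem~\ref{teo_alg} gives $\min_i\|\hat x-u_i\|\ge\sqrt{1-\epsilon}\,r^*\ge r^*/(1+\epsilon)$.

(ii) Define $Y$ by \eqref{param} and \eqref{XY} with $\nu=4$. It has polynomial size. Return a point of $Y$ farthest from $U:=\{u_1,\dots,u_N\}$, and let $r_0$ be its distance to $U$. Since $\|x-w_i\|\le\|x-u_i\|$ for $x\in K$, Lemma~\ref{lem_sparse} applies with $r=r^*$. Starting from a solution $x^*$, form the tree of barycenters $x_a$ as in the proof of Theorem~\ref{teo_alg}.

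This time choose the points $c_a$ from the leaves upward. At a leaf, $c_a=x_a$. Given $c_{a0}$ and $c_{a1}$, take $y_a\in Y$ as in \eqref{round}. Some $u_i$ is within $r_0$ of $y_a$, and we set $c_a=w_i$, so that $\|y_a-c_a\|\le r_0$. By induction, a node of height $j\ge1$ satisfies $\|x_a-y_a\|\le(j-1)r_0+jr^*/(4h)$. At the root this gives
\[
r^*=d(x^*,U)\le\|x^*-x_o\|+\|x_o-y_o\|+r_0\le\tfrac12r^*+hr_0.
\]
Thus $r^*\le2hr_0$, and $h=O(\log\log m)$.
\end{proof}

\subsection{Lower bounds}
We first encode a formula in the radius of the body of a slab system. The proof is in the Appendix. The constants $\zeta$ and $B$ are those of Sect.~\ref{sec_pre}.

\begin{proposition}\label{prop_gap}
There is a constant $C_0=C_0(\zeta,B)$ with the following property. Let $\Phi$ be a 3-CNF formula with $n$ clauses and at most $B$ occurrences of each variable. Let $2\le t\le\log n$ and $k^t\le n^{1/3}$. A randomized algorithm constructs, in time $\exp(O(D/k))$, a slab system with parameters $(t,k,D)$, where $n\le D\le t^{C_0}n$. With probability $1-o(1)$ as $n\to\infty$, it succeeds and the body $Z$ satisfies:
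\begin{itemize}
\item[(i)] if $\Phi$ is satisfiable, then $Z$ contains a point of $\{-t,t\}^D$;
\item[(ii)] if $\Phi$ is $\zeta$-unsatisfiable, then $Z\subset\sqrt{3t}\,\B$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{teo_hard}
Assume Gap-ETH. The following hold for problem \eqref{disp}, even for randomized algorithms and even if $K=\conv\{u_1,\dots,u_N\}$.
\begin{itemize}
\item[(i)] For every $\alpha\ge1$, there is $c>0$ such that no algorithm computes an $\alpha$-approximation in time $m^{c(\log\log m)^2}$.
\item[(ii)] There is $c>0$ such that no algorithm computes a $(\log\log m)^c$-approximation in polynomial time.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Phi$ have $n$ clauses, with $n$ large, and let $2\le t\le(\log n)^{1/3}$ be an integer. Choose a prime $p\in[\frac12n^{1/(6t)},n^{1/(6t)}]$ and put $k=p^2$. Then $k^t\le n^{1/3}$ and
\[
L\ge\frac{\log n}{13t}\ge10t.
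\]
Build the slab system of Proposition~\ref{prop_gap} and suppose that its conclusions hold. Since $D\ge n\ge k^2$, we can apply Proposition~\ref{prop_cover} with $\Lambda=L/t$. Then $\gamma=t^2/L^2\le1/100$. Define
\[
U:=S\cup\{u\in P:d(u,\conv S)\le7\sqrt t\,\}.
\]
Our instance of \eqref{disp} has the points of $U$ as the $u_i$ and $\conv U$ as its feasible set.

Suppose that $\Phi$ is satisfiable, and let $z\in Z\cap\{-t,t\}^D$. By part (a) of Proposition~\ref{prop_cover}, $d(z,U)\ge t\sqrt{1-17\gamma}\ge0.9t$. By part (b), $d(z,\conv U)\le2t/L\le0.2$. Therefore
\[
r^*\ge t/2.
\]

Suppose that $\Phi$ is $\zeta$-unsatisfiable. By part (c), every point of $\conv S$ is within $\sqrt{3t}+5\sqrt t\le7\sqrt t$ of a point of $P$, and that point belongs to $U$ by definition. Moreover, $\conv U\subset\conv S+7\sqrt t\,\B$. Therefore
\[
r^*\le14\sqrt t.
\]
An $\alpha$-approximation with $\alpha<\sqrt t/28$ thus distinguishes the two cases.

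It remains to bound the size. We have $m=2|U|$ and $\gamma\le169t^4/\log^2n$. So there is a constant $C_1\ge3$ such that
\begin{equation}\label{size}
\log m\le21\gamma D\le t^{C_1}\frac n{\log^2n}.
\end{equation}
Each membership test for $U$ is a convex quadratic program, and $1/k\le\gamma$. Hence the reduction takes time $\exp(O(\gamma D))$.

For (i), fix $t>(28\alpha)^2$. The reduction takes time $2^{o(n)}$. By \eqref{size}, $\log\log m\le\log n$ for large $n$, and so $m^{c(\log\log m)^2}\le\exp(c\,t^{C_1}n)$. For small $c$, this contradicts Gap-ETH.

For (ii), take $t=\lfloor(\log n)^{1/C_1}\rfloor$. The right-hand side of \eqref{size} is then at most $n/\log n$, so both the reduction and any polynomial-time algorithm run in time $2^{o(n)}$. If $c<1/(2C_1)$, then $(\log\log m)^c\le(\log n)^c<\sqrt t/28$ for large $n$. This again contradicts Gap-ETH.
\end{proof}

\section{Applications}\label{sec_app}
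\subsection{Covering a simplex from its vertices}
In the instances of Theorem~\ref{teo_hard}, replace $u_i$ by $(u_i,\delta e_i)\in\R^D\times\R^N$, where $e_1,\dots,e_N$ is the standard basis. The new points are affinely independent, and $r^*$ changes by at most $\sqrt2\,\delta$. Taking $\delta$ small, we see that Theorem~\ref{teo_hard} holds when the $u_i$ are exactly the vertices of a simplex. Together with Theorem~\ref{teo_upper}, this gives the cost of approximating the simplex covering problem of \cite{LXX}.

\subsection{Subspace constraints and weights}
The feasible sets in \cite{LPV} have the form $V\cap\mathcal B$, with $V$ a subspace. Suppose that $\mathcal B=\conv\{v_1,\dots,v_M\}$ and that $V$ has fixed codimension $s$. The extreme points of $\{\lambda\in\Delta_M:\sum_j\lambda_jv_j\in V\}$ have at most $s+1$ nonzero entries, so they can be listed in polynomial time. Their images generate $V\cap\mathcal B$, and Theorems~\ref{teo_alg} and~\ref{teo_upper} apply to this set.

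For weighted dispersion, take $f_i=-\omega_i\|\cdot-u_i\|^2$ with $\omega_i>0$. Then $\kappa=\max_i\omega_i/\min_i\omega_i$ and $\osc f\le-\min_Kf$. Thus Algorithm~\ref{alg} attains at least $1-\epsilon$ times the optimal weighted dispersion.

\subsection{Distributionally robust optimization}
Consider the cost studied in \cite[Sect.~5.2]{LPV},
\[
f(x)=\sup_{\pi\in\mathcal P}\sum_j\pi_j(\langle a_j,x\rangle+b_j)-\frac\sigma2\|x\|^2,
\]
where the ambiguity set $\mathcal P$ is the convex hull of $N$ given distributions. Minimizing $f$ over $K$ is an instance of \eqref{prob} with $\kappa=1$. The points $w_i$ are projections onto $K$, and each proximal step with $\mu=1/\sigma$ is a linear program. For fixed $\epsilon$, a point within $\epsilon\osc f$ of the global minimum value is therefore found in time $m^{O((\log\log m)^2)}$, with no assumption on the size of the slopes $a_j$. This class contains \eqref{disp}, so the order of the exponent is optimal under Gap-ETH.

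\section{Conclusions}\label{sec_conc}
For a supremum of weakly convex, strongly concave functions on a polytope given by its vertices, a global guarantee costs $m^{\Theta((\log\log m)^2)}$ proximal steps. Under Gap-ETH, the same expression is the time needed for any constant-factor approximation of the largest empty ball, and the best factor achievable in polynomial time is $(\log\log m)^{\Theta(1)}$.

We have not determined the exponent in this last factor, nor the optimal dependence on $\epsilon$ and $\kappa$ in Theorem~\ref{teo_alg}. The list of starting points in Algorithm~\ref{alg} is also too long for practical use. It would be useful to know when a short sublist suffices to initialize variable smoothing.

\appendix
\section{Appendix}
\subsection{Walks of length three}
We use the following lemma from the proof of the Balog--Szemer\'edi--Gowers theorem; see \cite[Lemma~5.2]{FS}.

\begin{lemma}\label{lem_bsg}
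Let $\Gamma\subset[k]\times[k]$ satisfy $|\Gamma|\ge\eta k^2$. There are sets $A,A'\subset[k]$, each of size at least $\eta k/8$, such that for every $(a,a')\in A\times A'$, at least $2^{-12}\eta^5k^2$ pairs $(v,v')$ satisfy $(a,v'),(v,v'),(v,a')\in\Gamma$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop_gap}}
Put $\beta:=2^{-12}(2t)^{-5}$ and $R:=Ct^6$. Here $C=C(\zeta)$ is an integer so large that
\begin{equation}\label{R}
(2+2R^2)(1-\beta)^{R-2}\le\zeta/6\quad\text{for all }t\ge2.
\end{equation}
Below, $c$ denotes a clause and $x$ a variable of $\Phi$. An \emph{incidence} is a pair $(c,x)$ such that $x$ occurs in $c$.

\medskip\noindent\emph{Step 1: tokens and cells.}
For all $c$, $x$, and $r\in[R]$, choose $\pi(c,r)$ and $\pi(x,r)$ in $[k]$, uniformly and independently. A \emph{token} is a tuple $(i,j,c,x,r,r',r'')$, where $1\le i<j\le t$, $(c,x)$ is an incidence, and $r,r',r''\in[R]$. We place this token in a random \emph{cell} $\tau\in[k]^t$ with
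\[
\tau_i=\pi(c,r),\qquad\tau_j=\pi(x,r').
\]
The other entries of $\tau$ are uniform and are chosen independently for each token.

The number $T$ of tokens satisfies $n\le T\le2t^2R^3n$. The cell of a token is uniformly distributed. It is independent of the cell of any token with a different clause and a different variable, which excludes only $t^{O(1)}$ tokens. So the number of tokens in a given cell has mean $T/k^t$ and variance at most $t^{O(1)}T/k^t$. By Chebyshev's inequality, every cell has at most $s:=\lceil2T/k^t\rceil$ tokens, except with probability $t^{O(1)}k^{2t}/T=o(1)$. In the exceptional case the algorithm stops.

\medskip\noindent\emph{Step 2: the slab system.}
Let $q:=8t^2s$, and choose a uniformly random map $\phi\colon\{0,1\}^s\to\{-1,1\}^q$. By Hoeffding's inequality, except with probability $4^se^{-4s}=o(1)$,
\begin{equation}\label{code}
\Bigl|\sum_{l=1}^q\phi(a)_l\,\phi(b)_l\Bigr|\le\frac qt\quad\text{for all }a\ne b.
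\end{equation}
Index the coordinates by $[k]^t\times[q]$. Then $D=k^tq$ satisfies $n\le D\le24t^2T\le t^{C_0}n$ for a suitable $C_0$. Put $I_{i,v}:=\{\tau:\tau_i=v\}\times[q]$.

A \emph{labeling} gives a bit to every token. Its \emph{encoding} in $\{-1,1\}^D$ is formed cell by cell: list the bits of the tokens in the cell in a fixed order, pad with zeros to length $s$, and apply $\phi$. A labeling is \emph{$i$-admissible} if the following hold.
\begin{itemize}
\item For all $j>i$, $c$, and $r$, some assignment satisfying $c$ gives each variable $x$ of $c$ the label of every token $(i,j,c,x,r,\cdot,\cdot)$.
\item For all $j<i$, $x$, and $r'$, the tokens $(j,i,\cdot,x,\cdot,r',\cdot)$ all have the same label.
\end{itemize}
Each of these conditions involves only tokens whose cells have the same $i$th entry. So the $i$-admissible labelings form a nonempty product set, with one factor for each $v\in[k]$. Let $W_{i,v}$ consist of $0$ and the restrictions to $I_{i,v}$ of the encodings of $i$-admissible labelings. Each factor involves at most $sk^{t-1}\le D/k$ tokens, so the system can be listed in time $\exp(O(D/k))$.

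If $\Phi$ is satisfiable, label every token by the value of its variable in a satisfying assignment. The encoding $z$ belongs to every $W_i$. Thus $tz\in Z$, which proves (i).

\medskip\noindent\emph{Step 3: most incidences are good.}
Fix $i<j$ and a set $H\subset[k]^t$ with $|H|\ge k^t/t$. Let $\Gamma$ be the set of pairs $(v,v')$ such that $H$ contains at least a fraction $1/(2t)$ of the cells with $(\tau_i,\tau_j)=(v,v')$. Then $|\Gamma|\ge k^2/(2t)$. Take $A,A'$ from Lemma~\ref{lem_bsg} with $\eta=1/(2t)$. These sets do not depend on the random choices.

For an incidence $(c,x)$, write $a_r=\pi(c,r)$ and $b_r=\pi(x,r)$. Call the incidence \emph{good} if:
\begin{itemize}
\item[(G1)] some $a_r$ is in $A$, and some $b_{r'}$ is in $A'$;
\item[(G2)] whenever $(a_r,b_{r'})\in A\times A'$, there is $l\in[R]$ with $(a_r,b_l),(a_l,b_l),(a_l,b_{r'})\in\Gamma$;
\item[(G3)] whenever $(a_r,b_{r'})\in\Gamma$, the cell of some token $(i,j,c,x,r,r',\cdot)$ is in $H$.
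\end{itemize}
Condition (G1) fails with probability at most $2(1-\beta)^R$. For fixed $r,r'$, and given $a_r$ and $b_{r'}$, the indices $l\notin\{r,r'\}$ provide independent trials for (G2), and the indices $r''$ provide independent trials for (G3). Each trial succeeds with probability at least $\beta$. By \eqref{R}, an incidence is bad with probability at most $\zeta/6$. So the expected number of bad incidences is at most $\zeta n/2$.

Each incidence shares its clause or its variable with at most $B+1$ others. We can therefore split the incidences into $B+2$ classes in which no clause or variable is repeated. Each class has at most $n$ members, whose events of being bad are independent. By Hoeffding's inequality in each class, the probability of at least $\zeta n$ bad incidences is at most
\[
(B+2)\exp\bigl(-\zeta^2n/(2(B+2)^2)\bigr).
\]
There are at most $t^22^{n^{1/3}}$ choices of $(i,j,H)$. Hence, with probability $1-o(1)$, every choice has fewer than $\zeta n$ bad incidences. Assume this from now on.

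\medskip\noindent\emph{Step 4: proof of (ii).}
Let $\Phi$ be $\zeta$-unsatisfiable. Take $i<j$, an $i$-admissible labeling, and a $j$-admissible labeling. Let $H$ be the set of cells in which they agree on every token. We claim that $|H|<k^t/t$.

Suppose not, and use the notation of Step~3. Consider the tokens that begin with $(i,j)$. On them, the first labeling is described by assignments $\alpha_{c,r}$ satisfying $c$, and the second by bits $\chi_{x,r'}$. Let $(c,x)$ be good. By (G3), $\alpha_{c,r}(x)=\chi_{x,r'}$ whenever $(a_r,b_{r'})\in\Gamma$. By (G2), whenever $(a_r,b_{r'})\in A\times A'$ there is $l$ with
\[
\alpha_{c,r}(x)=\chi_{x,l}=\alpha_{c,l}(x)=\chi_{x,r'}.
\]
Give each variable $x$ the value $\chi_{x,r'}$, where $r'$ is the first index with $\pi(x,r')\in A'$, or the value $0$ if there is no such index. If all incidences of a clause $c$ are good, then by (G1) there is $r$ with $\pi(c,r)\in A$. Our assignment then coincides with $\alpha_{c,r}$ on the variables of $c$, and so it satisfies $c$. Thus it violates fewer than $\zeta n$ clauses. This contradiction proves the claim.

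Finally, let $z_i\in W_i$ for $i\in[t]$. Each $z_i$ is obtained from the encoding of an $i$-admissible labeling by setting some cells to zero. For $i\ne j$, the cells where the two labelings agree contribute at most $1/t$ to $\langle z_i,z_j\rangle$, by the claim. The other cells contribute at most $1/t$, by \eqref{code}. Therefore
\[
\Bigl\|\sum_{i=1}^tz_i\Bigr\|^2\le t+t(t-1)\frac2t\le3t.
\]
Since $Z$ is the convex hull of these sums, (ii) follows.\qed

\end{document}
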